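# Exact almost complete rates for functional relative-error regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal almost complete rate, pointwise and uniform, for estimating the relative-error regression operator of a positive response given a functional regressor. The result holds for every law of the regressor and for Hölder orders up to one. It requires no entropy condition and no lower bound on the response. The rate previously obtained with all inverse moments is attainable exactly when an explicit number $p^*\in(2,4]$ of them is available. For the usual local linear estimate we give a necessary and sufficient tail condition, and we show that a data-driven floor on the responses reduces it to four inverse moments.

**Keywords:** Functional data analysis; Relative error; Local linear estimate; Almost complete convergence; Optimal rate.

**Subject classifications:** 62G08, 62G20, 62G35.

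## 1 Introduction

Consider $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $X$ lies in a separable semi-metric space $(\mathcal F,d)$ and $Y>0$. The predictor with least mean squared relative error is (Park and Stefanski (1998))

$$R(x)=\frac{g_1(x)}{g_2(x)},\qquad g_\gamma(x)=\mathbb E[Y^{-\gamma}\mid X=x].\tag{1}$$

We write $B(x,r)$ for the closed ball and $\phi_x(r)=\mathbb P(X\in B(x,r))$. The notation $U_n=O_{a.co.}(a_n)$ means that $\sum_n\mathbb P(|U_n|>Aa_n)<\infty$ for some $A$.

Kernel estimates of $R$ are due to Jones et al. (2008) for a real regressor and to Demongeot et al. (2016) for a functional one. Chahad, Ait-Hennani and Laksaci (2017) combined the relative loss with the local linear fit of Barrientos-Marin et al. (2010); see also Chahad (2019, Theorems 9 and 10). When $g_\gamma$ is Hölder of order $k_\gamma$, they bound the error at $x$, for a bandwidth $h$, by

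$$O_{a.co.}\Big(h^{\min(k_1,k_2)}+\sqrt{\frac{\log n}{n\phi_x(h)}}\Big).\tag{2}$$

In their uniform bound over a set $S$, the factor $\log n$ becomes $\log d_n$, where $d_n$ balls of radius $O(\log n/n)$ cover $S$.

These theorems have two restrictions, which are also present in the later work of Boucetta et al. (2023). First, a single constant must bound all the conditional inverse moments, which forces $Y\ge1$. Second, $\log d_n$ must satisfy an entropy condition going back to Ferraty et al. (2010). This excludes, for instance, a Brownian regressor with $S$ a Lipschitz ball. The recent local linear results of Matsuoka and Torrent (2026) also rely on an entropy condition. We know of no lower bound for the estimation of (1).

The aim of this paper is to remove both restrictions and to find the exact rate. Our main result, Theorem 5, shows that if $\mathbb E[Y^{-p}\mid X]$ is bounded for some $p\in(2,4]$ and $k_1,k_2\le1$, then the optimal rate on $S$ is

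$$\inf_{h>0}\Big\{h^{k_1}+\Big(\frac{\log n}{n\phi(h)}\Big)^{1/2}\Big\}+\inf_{h>0}\Big\{h^{k_2}+\Big(\frac{\log n}{n\phi(h)}\Big)^{1-2/p}\Big\},\qquad \phi=\inf_{x\in S}\phi_x .$$

The only condition on the regressor is $\phi>0$. The theorem also covers general tails, down to uniform integrability of $Y^{-2}$. The tail affects only the denominator of (1), so extra smoothness of $g_2$ can make up for missing moments. Along the way we extend (2) and its uniform version, with a smaller bias term, and we find the tails for which the original estimate keeps its rate.

Several of our tools come from other problems. The floor is a one-sided version of the trimming studied by Lugosi and Mendelson (2021). Truncation under low moments, and lower bounds built on a rare atom, are used for means by Bubeck et al. (2013) and Devroye et al. (2016). Computing a fit at the nearest sample point is the device of Xue and Kpotufe (2018) and Györfi and Weiss (2021). Our bandwidth rule is that of Lepski (1990), in the form of Goldenshluger and Nemirovski (1997). Superposing perturbations to obtain one unfavourable law is classical (Györfi et al. (2002), Chapter 3).

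For ordinary regression, the closest work is Ben-Hamou and Guyader (2023), who obtain optimal deviation bounds for a Lipschitz function on $\mathbb R^d$ under a finite variance. See also Einmahl and Mason (2005) for kernel estimates under finitely many moments, Gaïffas (2009) for design-dependent uniform rates on the line, and Mas (2012) and Meister (2016) for lower bounds with functional regressors.

Section 2 defines the estimate. Sections 3 and 4 treat pointwise and uniform convergence, and Section 5 gives the exact rate. Section 6 covers missing responses and Section 7 concludes. The proofs are in the Appendix.

## 2 The model and its estimate

Let $K$ be a kernel, and let $\beta,\delta$ be measurable real functions on $\mathcal F^2$ with $|\delta|=d$. Put

$$K_i=K_i(x)=K(h^{-1}\delta(x,X_i)),\qquad t_i=t_i(x)=h^{-1}\beta(X_i,x).$$

The relative loss gives observation $i$ the weight $Y_i^{-2}$, so one small response can dominate the fit. We therefore raise the smallest responses to a floor. Let $\ell=4\log n$, unless stated otherwise. For weights $K_i\in[0,1]$, define

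$$\tau=\max\Big\{s\in(0,1]:\ \sum_iK_i\mathbf 1\{Y_i<s\}\le\ell\Big\},\qquad \widetilde Y_i=\max(Y_i,\tau).\tag{3}$$

For positive numbers $y_i$, consider

$$(\widehat a,\widehat b)=\arg\min_{(a,b)}\sum_i\frac{(y_i-a-bt_i)^2}{y_i^2}\,K_i,\tag{4}$$

with value $(0,0)$ if the minimizer is not unique. We denote $\widehat a$ by $\widehat R(x)$ when $y_i=\widetilde Y_i$, and by $\widehat R_0(x)$ when $y_i=Y_i$. Thus $\widehat R_0$ is the estimate of Chahad et al. (2017).

A *tail modulus* is a nondecreasing function $\Delta:(0,\infty)\to(0,1]$ such that $\Delta(0+)=0$, $\Delta(1)=1$ and $\Delta(u)/\sqrt u$ is nonincreasing. We put $\Delta_1(u)=\min(1,\sqrt u)$ and $\Delta_2=\Delta$. Then

$$\Delta_1\le\Delta_2,\qquad \Delta_\gamma(su)\le\sqrt s\,\Delta_\gamma(u)\quad(s\ge1).$$

Fix $M\ge1$ and $c_0\in(0,1/10]$. We say that condition **(T)** holds at $x'$ if $g_2(x')\ge c_0$ and

$$\mathbb E\Big[\min\Big(Y^{-2},\frac{uY^{-4}}{\Delta(u)}\Big)\,\Big|\,X=x'\Big]\le M\Delta(u)\qquad\text{for all }u\in(0,1].$$

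Taking $u=1$ gives $g_2(x')\le2M$. Also $R(x')\le c_0^{-1/2}$, because $g_1^2\le g_2$.

**Remark 1.**

1) If $Y\ge1$, then $\widehat R=\widehat R_0$.

2) If $\mathbb E[Y^{-p}\mid X=x']\le M$ with $2<p\le4$, the inequality in (T) holds with $\Delta(u)=u^{1-2/p}$ on $(0,1]$. Indeed, $\min(v,v^2/T)\le v^{p/2}T^{1-p/2}$.

3) If $Y^{-2}$ is uniformly integrable under the conditional laws, the inequality holds for some $\Delta$ and $M$. Put $\psi(T)=\sup_{x'}\mathbb E[\min(Y^{-2},Y^{-4}/T)\mid X=x']$. Then $\psi$ decreases to $0$ and $T\psi(T)$ is nondecreasing, so one may take $\Delta(u)$ proportional to $\inf_T\{uT+\psi(T)\}$ on $(0,1]$.

## 3 Pointwise almost complete convergence

Throughout, $c$ and $C$ are positive constants whose values may change. We fix $x\in\mathcal F$ and a neighborhood $\mathcal N_x$, put $N_n=n\phi_x(h)$, and assume the following.

**(H1)** $h\to0$ and $N_n/\log n\to\infty$.

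**(H2)** $K$ is measurable, takes values in $[0,1]$ and vanishes outside $[-1,1]$. Moreover $|\beta|\le d$.

**(H3)** For large $n$, $\ \mathbb E[K_1]\,\mathbb E[K_1t_1^2]-(\mathbb E[K_1t_1])^2\ge c\,\phi_x(h)^2$.

**(H4)** Condition (T) holds on $\mathcal N_x$.

The constants in (H2) are normalizations, since rescaling $K$ or $\beta$ does not change $\widehat R_0$. In this section only $\beta(\cdot,x)$ is used. Condition (H3) is the consequence of their assumptions (H3)–(H5) that Chahad et al. (2017) use in their proof. We need no regularity of $g_1$ or $g_2$. The bias is measured by

$$\omega_x(h)=\inf_{b\in\mathbb R}\ \sup_{x'\in B(x,h)}|R(x')-R(x)-b\beta(x',x)|.$$

**Theorem 1.** *Under (H1)–(H4),*

$$\widehat R(x)-R(x)=O_{a.co.}\Big(\omega_x(h)+\Delta\Big(\frac{\log n}{n\phi_x(h)}\Big)\Big).$$

If the $g_\gamma$ are Hölder, then $\omega_x(h)=O(h^{\min(k_1,k_2)})$. By Remark 1, Theorem 1 therefore contains (2), and it gives the same rate under four inverse moments. If $R(x')$ is a $C^2$ function of $\beta(x',x)$, then $\omega_x(h)=O(h^2)$, even when $g_1$ and $g_2$ are discontinuous.

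The floor cannot be omitted. Put $\bar F(t)=\sup_{x'\in\mathcal N_x}\mathbb P(Y^{-2}>t\mid X=x')$. The original estimate is governed by a series of the type studied by Baum and Katz (1965).

**Theorem 2.** *Assume (H1)–(H3).*

*(i) Let $g_2\ge c_0$ on $\mathcal N_x$. Suppose either that $\bar F(t)\le Ce^{-ct}$, or that $N_n\ge n^\alpha$ for some $\alpha>0$ and all large $n$, and*

$$\sum_nN_n\,\bar F\big(A\sqrt{N_n\log n}\big)<\infty\quad\text{for some }A.\tag{5}$$

*Then $\widehat R_0(x)-R(x)=O_{a.co.}\big(\omega_x(h)+\sqrt{\log n/N_n}\big)$.*

*(ii) Let $Y$ be independent of $X$, with $\mathbb E[Y^{-2}]<\infty$. If $\widehat R_0(x)-R(x)=O_{a.co.}(\epsilon_n)$, where $1/N_n\le\epsilon_n\to0$, then $\sum_nN_n\bar F(AN_n\epsilon_n)<\infty$ for some $A$.*

Thus, in the setting of (ii) and with $N_n\ge n^\alpha$, condition (5) is necessary and sufficient for the rate $\sqrt{\log n/N_n}$.

**Corollary 1.** *Let $X$ be uniform on $[-1,1]$ and independent of $Y$, with $\mathbb E[Y^{-2}]<\infty$. Take $x=0$, $\beta(x',x)=x'-x$ and $K(s)=(1-s^2)_+$.*

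*If $\mathbb E\exp(cY^{-2})<\infty$ for some $c>0$, then $\widehat R_0(0)$ has the rate $\sqrt{\log n/(nh)}$ for every bandwidth satisfying (H1). Otherwise, there is such a bandwidth for which $\widehat R_0(0)$ does not converge almost completely to $R(0)$.*

The second case includes lognormal responses, although all their inverse moments are finite. Failure also occurs at ordinary bandwidths. For a gamma response of shape $9/2$ and $h=n^{-1/5}$, we have $N_n\bar F(N_n)\asymp1/n$. So $\widehat R_0(0)$ is not almost completely consistent, whereas $\widehat R(0)$ has the rate $n^{-2/5}\sqrt{\log n}$.

The proofs rest on three lemmas. Write $\langle f\rangle=\sum K_if_i/\sum K_i$, and put

$$v=\langle t^2\rangle-\langle t\rangle^2,\qquad \Gamma=\max_{\gamma=1,2}\ \max_{l=0,1,2}\big|\langle t^l(y^{-\gamma}-g_\gamma(X))\rangle\big|.$$

**Lemma 1.** *Suppose that $|t_i|\le1$ and $c_0\le g_2(X_i)\le2M$ whenever $K_i>0$. Let $0<\lambda\le1$, $v\ge\lambda$ and $\Gamma\le c_0\lambda/8$. Then, for all $a,b$,*

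$$|\widehat a-a|\le C\Big(\Gamma+\max_{i:K_i>0}|R(X_i)-a-bt_i|\Big),$$

*where $C$ depends only on $c_0,M,\lambda$. For the fit without slope, the same holds with $b=0$ and no condition on $v$.*

**Lemma 2.** *Work conditionally on $X_1,\dots,X_n$. Let $J_i\in[0,1]$ be fixed, and suppose that (T) holds at $X_i$ whenever $J_i>0$. Let $N\ge\max(\ell,\sum J_i)$, and put*

$$u=\ell/N,\qquad T=7M\Delta(u)/u,\qquad Z_{i\gamma}=\min(Y_i^{-2},T)^{\gamma/2}.$$

*(a) With probability at least $1-e^{-\ell}$, for all weights $0\le K_i\le J_i$ simultaneously, the responses (3) satisfy*

$$\sum_iK_i|\widetilde Y_i^{-\gamma}-Z_{i\gamma}|\le7MN\Delta_\gamma(u),\qquad\gamma=1,2.$$

*(b) For fixed $\gamma$ and fixed $w_i$ with $|w_i|\le J_i$, with probability at least $1-2e^{-\ell}$,*

$$\Big|\sum_iw_i(Z_{i\gamma}-g_\gamma(X_i))\Big|\le13MN\Delta_\gamma(u).$$

**Lemma 3.** *Under (H1)–(H3), there is $\lambda>0$ such that, outside events of summable probability, $B(x,h)$ contains at most $2N_n$ sample points, $\sum K_i\ge\lambda N_n$ and $v\ge\lambda$.*

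## 4 Uniform almost complete convergence

Let $S\subset\mathcal F$ be nonempty, let $S^\eta$ be its $\eta$-neighborhood for a fixed $\eta>0$, and put $\phi(r)=\inf_{x\in S}\phi_x(r)$. Outer probability is used for nonmeasurable suprema. Consider the following conditions.

**(U1)** $\phi(r)>0$ for all $r>0$, and (T) holds on $S^\eta$.

**(U2)** (H2) holds, and (H3) holds uniformly in $x\in S$. For all $x'$, the maps $x\mapsto K(h^{-1}\delta(x,x'))$ and $x\mapsto h^{-1}\beta(x',x)$ are $(C/h)$-Lipschitz on $S$.

**(U3)** $h\to0$, and $S$ is covered by $d_n$ balls centered in $S$ of radius $r_n=o(h)$, with $\sup_{x\in S}\phi_x(h+r_n)\le C\phi(h)$. The level $\ell=\ell_n$ satisfies $\sum_nd_ne^{-\ell}<\infty$ and $\ell=o(n\phi(h))$.

**Theorem 3.** *Under (U1)–(U3),*

$$\sup_{x\in S}|\widehat R(x)-R(x)|=O_{a.co.}\Big(\sup_{x\in S}\omega_x(h)+\frac{r_n}h+\Delta\Big(\frac{\ell}{n\phi(h)}\Big)\Big).$$

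In the setting of Chahad et al. (2017), one takes for $\ell$ a multiple of $\log d_n$, and their conditions give $r_n/h=O(\sqrt{\log d_n/(n\phi(h))})$. So their uniform rate also holds under four inverse moments.

A second modification removes (H3), the Lipschitz conditions and the covering condition. Return to $\ell=4\log n$ and fix any $\lambda\in(0,1]$. Let $X_{j(x)}$ be the sample point nearest to $x$, with ties broken by index. Define $\widehat R_*(x)$ as the floored fit (4) computed at $X_{j(x)}$ with bandwidth $12h$, omitting the slope if $v<\lambda$.

**Theorem 4.** *Assume (U1), (H2) and $K\ge c$ on $[-1/2,1/2]$. Let $R$ be Hölder of order $k$ on $S^\eta$. If $h\to0$ and $n\phi(h)/\log n\to\infty$, then*

$$\sup_{x\in S}|\widehat R_*(x)-R(x)|=O_{a.co.}\Big(h^k+\Delta\Big(\frac{\log n}{n\phi(h)}\Big)\Big).$$

This estimate involves only $n$ fits. The next lemma shows that each fit used on $S$ has enough data.

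**Lemma 4.** *If $n\ge3$ and $n\phi(h)\ge24\log n$, then with probability at least $1-n^{-2}$ every ball $B(x,3h)$, $x\in S$, contains at least $n\phi(h)/2$ sample points.*

## 5 Optimal almost complete convergence

Fix any law of $X$ and any nonempty $S$ with $\phi>0$ on $(0,\infty)$. A singleton $S$ gives the pointwise problem. Fix also $L,k_1,k_2>0$. Let $\mathcal P$ be the class of laws of $(X,Y)$ with this first marginal which satisfy (T) on $S^\eta$ and

$$|g_\gamma(x)-g_\gamma(x')|\le L\,d(x,x')^{k_\gamma}\qquad(x,x'\in S^\eta,\ \gamma=1,2).$$

Put

$$\rho_{n,\gamma}=\inf_{h>0}\Big\{h^{k_\gamma}+\Delta_\gamma\Big(\frac{\log n}{n\phi(h)}\Big)\Big\},\qquad \rho_n=\rho_{n,1}+\rho_{n,2}.$$

For $n\ge3$, the sequence $\rho_n$ is positive and nonincreasing, and it tends to $0$.

The two infima call for different bandwidths, so we smooth the numerator and denominator of (1) separately. For $j\le n$ and integers $m\in[\ell,n]$, let $K_i=1$ if $X_i$ is among the $m$ sample points nearest to $X_j$, and $K_i=0$ otherwise. With the floor (3) for these weights, put

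$$\widehat g_\gamma(j,m)=\frac1m\sum_iK_i\widetilde Y_i^{-\gamma}.$$

Let $I_\gamma(j,m)$ be the closed interval with this center and half-length $40M\Delta_\gamma(\ell/m)$. Let $\widehat g_\gamma(j)$ be the midpoint of the last nonempty set in the sequence $\bigcap_{\ell\le m'\le m}I_\gamma(j,m')$. Finally, put

$$\check R(x)=\widehat g_1(j(x))\big/\widehat g_2(j(x)),$$

with value $0$ if the denominator vanishes. This estimate uses $\Delta$ and $M$. It does not use $k_1$, $k_2$, $L$, $S$ or the law of $X$.

**Theorem 5.**

*(i) There is $C$ such that, for large $n$,*

$$\sup_{P\in\mathcal P}P\Big(\sup_{x\in S}|\check R(x)-R(x)|>C\rho_n\Big)\le8n^{-2}.$$

*In particular, $\sup_S|\check R-R|=O_{a.co.}(\rho_n)$.*

*Suppose now that $k_1,k_2\le1$, and let $(\bar R_n)$ be any sequence of estimates.*

*(ii) There is $c>0$, not depending on the estimates, such that for all $n\ge3$,*

$$\sup_{P\in\mathcal P}P\Big(\sup_{x\in S}|\bar R_n(x)-R(x)|>c\rho_n\Big)\ge\frac1{4\sqrt n}.$$

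*(iii) For every positive sequence $a_n=o(\rho_n)$, there is one fixed law $P\in\mathcal P$ under which $\sup_S|\bar R_n-R|=O_{a.co.}(a_n)$ is false.*

**Corollary 2.** *Let $\phi(h)\asymp h^D$ as $h\to0$, with $D>0$, and let $k_1,k_2\le1$. Replace the inequality in (T) by $\mathbb E[Y^{-p}\mid X=x']\le M$, where $2<p\le4$. The optimal rate, in the sense of Theorem 5, is*

$$\Big(\frac{\log n}n\Big)^{1/\kappa},\qquad \kappa=\max\Big\{2+\frac D{k_1},\ \frac p{p-2}+\frac D{k_2}\Big\}.$$

*It equals the best rate given by (2) if and only if*

$$p\ge p^*=2+\frac2{1+D(1/k_1-1/k_2)_+}.$$

*The rate for $p=4$ cannot be improved by assuming $2\le Y\le4$.*

For example, let $D=2$, $k_1=1/2$ and $k_2=1$. Then $p^*=8/3$. With three inverse moments, $\check R$ has the rate $(\log n/n)^{1/6}$, while the one-bandwidth bound of Theorem 4 gives $(\log n/n)^{1/7}$.

**Remark 2.** Let $X$ be a Brownian motion on $[0,1]$, let $d$ be the uniform distance, and let $S$ consist of the $1$-Lipschitz functions vanishing at $0$. Then $e^{-1/2}\phi_0\le\phi\le\phi_0$ and $\log\phi_0(h)\sim-\pi^2/(8h^2)$ (see Li and Shao (2001)).

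The entropy of $S$ at radius $r$ is of order $1/r$ (Kolmogorov and Tikhomirov (1959)). Hence $\log d_n\ge cn/\log n$ at radius $O(\log n/n)$, and the requirement $\log d_n<n\phi(h)/\log n$ of the earlier uniform theorems fails for every $h\to0$. Theorem 5 applies: for $k_1,k_2\le1$ and every $p>2$, the exact uniform rate is $(\log n)^{-\min(k_1,k_2)/2}$.

The lower bounds follow from the next lemma. Here $\nu_0$ is the uniform law on $\{2,3,4\}$, and $\mathrm{KL}$ is the Kullback–Leibler divergence.

**Lemma 5.** *Let $k_1,k_2\le1$. There are constants $\varepsilon_0,c_1,C_1>0$ and, for $n\ge3$, points $x_n\in S$ and signed kernels $\pi_n(x,dy)$ of total variation at most $C_1$, with the following properties.*

*(a) If $\varepsilon_j\ge0$ and $\sum_{j\ge1}\varepsilon_j\le\varepsilon_0$, then for any $n_j\ge3$ the conditional law $\nu_0+\sum_{j\ge1}\varepsilon_j\pi_{n_j}$ defines a member of $\mathcal P$.*

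*(b) If $P$ and $P'$ are of this form and $P'$ is obtained from $P$ by adding $\varepsilon\pi_n$, then*

$$\mathrm{KL}(P,P')\le\frac{\log n}{4n},\qquad |R_P(x_n)-R_{P'}(x_n)|\ge3c_1\varepsilon\rho_n,\qquad \sup_{\mathcal F}|R_P-R_{P'}|\le C_1\varepsilon .$$

## 6 The missing data case

Suppose that $Y_i$ is observed only when an indicator $O_i$ equals $1$, where $O_i$ and $Y_i$ are independent given $X_i$. Use only the complete pairs, so that $K_i$ is replaced by $O_iK_i$, and redefine

$$\phi_x(r)=\mathbb P(X\in B(x,r),\ O=1).$$

Theorems 1, 3, 4 and 5 remain true, with the law of $(X,O)$ fixed in Theorem 5. Indeed, conditioning on the $O_i$ does not change the conditional laws in Lemma 2. The counts in Lemmas 3 and 4 become counts of complete pairs, and the divergence in Lemma 5 is integrated against $\mathbb P(X\in dx,\,O=1)$. In contrast with Chahad (2019, Theorems 11 and 12), the observation probability need not be continuous or bounded away from zero.

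## 7 Conclusion and prospects

The optimal almost complete rate for relative-error regression is $\rho_n$. It depends on the regressor only through $\phi$, and on the tail of $1/Y$ only through the denominator term. Three questions are not settled here: the exact rate for smoothness above one under an arbitrary design, the choice of $M$ and $\Delta$ in $\check R$ from the data, and dependent observations.

## 8 Appendix

We put $V_i=Y_i^{-2}$, $z_i=(1,t_i)^\top$ and $e_1=(1,0)^\top$.

We use Bernstein's inequality in the following form. If independent centered variables $\xi_i$ are bounded by $B$ and have total variance at most $\sigma^2$, then $|\sum\xi_i|\le\sqrt{2\sigma^2\ell}+B\ell$ with probability at least $1-2e^{-\ell}$. The same holds for unbounded variables if $\sum\mathbb E|\xi_i|^m\le m!\,\sigma^2B^{m-2}/2$ for all $m\ge2$.

**Proof of Lemma 1.** The matrix $\langle zz^\top\rangle$ has determinant $v$ and trace at most $2$, so its least eigenvalue is at least $\lambda/2$. The matrix $\widehat G=\langle y^{-2}zz^\top\rangle$ is within $2\Gamma$ of $\langle g_2zz^\top\rangle$ in operator norm. Its least eigenvalue is therefore at least $c_0\lambda/4$, and (4) has the unique solution $\widehat\theta=\widehat G^{-1}\langle y^{-1}z\rangle$.

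Let $\theta=(a,b)^\top$, and let $\omega$ be the maximum in the statement. Since

$$\frac\lambda2|\theta|^2\le\langle(z^\top\theta)^2\rangle\le(c_0^{-1/2}+\omega)^2,$$

we have $|\theta|\le C(1+\omega)$. Using $g_1=Rg_2$,

$$\widehat G(\widehat\theta-\theta)=\langle g_2(R-z^\top\theta)z\rangle+\langle(y^{-1}-g_1)z\rangle-\langle(y^{-2}-g_2)zz^\top\rangle\theta .$$

The right side has norm at most $C(\omega+\Gamma+\Gamma|\theta|)\le C(\omega+\Gamma)$. For the fit without slope, use the same argument with $z_i=1$. ∎

**Proof of Lemma 2.** Put $T_0=\Delta(u)/u$, so that $1\le T_0\le T$. For $J_i>0$, condition (T) gives

$$\mathbb E[V_i\mathbf 1\{V_i>T_0\}]\le\mathbb E\min(V_i,V_i^2/T_0)\le M\Delta(u).\tag{6}$$

Since $uT=7M\Delta(u)$ and $u\sqrt T\le\sqrt{7Mu}$, we also have

$$\ell\,T^{\gamma/2}\le7MN\Delta_\gamma(u).\tag{7}$$

(a) By (6), $\mathbb P(V_i>T)\le u/7$. Thus $\Sigma=\sum J_i\mathbf 1\{V_i>T\}$ satisfies

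$$\mathbb Ee^{2\Sigma}\le\exp\big((e^2-1)Nu/7\big)\le e^\ell,$$

and $\mathbb P(\Sigma>\ell)\le e^{-\ell}$. If $\Sigma\le\ell$, then $\tau\ge T^{-1/2}$ for all weights $K_i\le J_i$. Hence $\widetilde Y_i^{-\gamma}$ and $Z_{i\gamma}$ both lie in $[0,T^{\gamma/2}]$, and they agree unless $Y_i<\tau$. The indices with $Y_i<\tau$ have total weight at most $\ell$, so (7) gives the claim.

(b) By (6),

$$0\le g_\gamma(X_i)-\mathbb EZ_{i\gamma}\le M\Delta(u)\,T_0^{\gamma/2-1}\le M\Delta_\gamma(u).$$

Moreover $\mathbb EZ_{i1}^2\le2M$ and $Z_{i2}^2\le T\min(V_i,V_i^2/T_0)$. So $\mathbb EZ_{i\gamma}^2\le7M^2\Delta_\gamma(u)^2/u$ for both values of $\gamma$. Bernstein's inequality and (7) bound the centered sum by $(\sqrt{14}+7)MN\Delta_\gamma(u)$. Adding the bias proves (b). ∎

**Proof of Lemma 3.** Let $J_i=\mathbf 1\{X_i\in B(x,h)\}$, so that $|K_it_i^l|\le J_i$. By Bernstein's inequality, outside an event of probability $O(n^{-4})$, the sums $\sum J_i$ and $\sum K_it_i^l$, $l=0,1,2$, are within $C\sqrt{\ell N_n}=o(N_n)$ of their means. For large $n$ this gives $\sum J_i\le2N_n$ and, by (H3),

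$$v\Big(\sum K_i\Big)^2=\sum K_i\sum K_it_i^2-\Big(\sum K_it_i\Big)^2\ge\frac c2N_n^2.$$

Since $v\le1$ and $\sum K_i\le2N_n$, both lower bounds follow. ∎

**Proof of Theorem 1.** On the event of Lemma 3, apply Lemma 2 with the same $J_i$, with $N=2N_n$ and with $w_i=K_it_i^l$. Outside conditional probability $13n^{-4}$, we obtain $\Gamma\le C\Delta(\log n/N_n)$, which tends to $0$. Now apply Lemma 1 with $a=R(x)$ and take the infimum over $b$. ∎

**Proof of Theorem 2.** (i) By Lemmas 1 and 3, it is enough to show that $g_2$ is bounded on $\mathcal N_x$ and that $\Gamma=O_{a.co.}(\sqrt{\log n/N_n})$ for $y_i=Y_i$.

Under the exponential bound, the conditional $m$th moments of $Y^{-\gamma}$ are at most $C^mm!$. Bernstein's inequality, applied conditionally on the regressors, gives the claim.

Under (5), the bounds $n^\alpha\le N_n\le n$ give $\sum n^\alpha\bar F(A\sqrt{n\log n})<\infty$. By monotonicity, $\bar F(A\sqrt{n\log n})=O(n^{-1-\alpha})$, and so $\bar F(t)=O(t^{-2-\alpha})$. Thus (T) holds with $\Delta=\Delta_1$ and some $M$. Lemma 2(b), with $N=2N_n$, gives the required bound with $Z_{i\gamma}$ in place of $Y_i^{-\gamma}$. Here $T\asymp\sqrt{N_n/\log n}$.

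It remains to undo the truncation. The probability that at least $m$ observations have $X_i\in B(x,h)$ and $V_i>T$ is at most

$$(N_n\bar F(T))^m=O(n^{-m\alpha^2/4}),$$

which is summable for a fixed large $m$. By (5), outside events of summable probability, all observations in $B(x,h)$ have $V_i\le A\sqrt{N_n\log n}$. Off these exceptional events,

$$\sum K_i|Y_i^{-\gamma}-Z_{i\gamma}|\le mA\sqrt{N_n\log n},$$

as required.

(ii) Here $R$ and $g_2$ are positive constants. Choose $A_0$ with $\sum_n\mathbb P(|\widehat R_0(x)-R|>A_0\epsilon_n)<\infty$.

By (H3), the matrix $G=\mathbb E[K_1z_1z_1^\top]/\phi_x(h)$ and its inverse are bounded. The variable $\xi_i=K_ie_1^\top G^{-1}z_i$ is therefore bounded, and it vanishes off $B(x,h)$. Its mean is $\phi_x(h)$, because $\mathbb E[K_1z_1]=\phi_x(h)Ge_1$. Hence

$$\mathbb P(\xi_i\ge1/2)\ge c\,\phi_x(h).\tag{8}$$

Let $G_i=N_n^{-1}\sum_{j\ne i}K_jV_jz_jz_j^\top$, and let $\theta_i$ be the fit without observation $i$. Split $Y^{-\gamma}$ at a large fixed level, and apply Chebyshev's inequality to the bounded part and Markov's inequality to the rest. This gives $G_i-g_2G\to0$ and $\theta_i\to Re_1$ in probability.

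By (H2) and (H3), $c\,\phi_x(h)\le\phi_x(h)-\phi_x(0)\to0$. Since $\theta_i$ is the full fit when $X_i\notin B(x,h)$, we also get $\mathbb P(|e_1^\top\theta_i-R|>A_0\epsilon_n)\to0$. Consequently the event

$$H_i=\Big\{\|G_i^{-1}-(g_2G)^{-1}\|\le\frac1{8g_2},\ \ |\theta_i-Re_1|\le\frac R4,\ \ |e_1^\top\theta_i-R|\le A_0\epsilon_n\Big\}$$

has probability at least $1/2$ for large $n$. It is independent of

$$F_i=\{\xi_i\ge1/2,\ V_i>AN_n\epsilon_n\}.$$

With $w=V_i/N_n$, the rank-one update of the normal equations reads

$$e_1^\top\theta_i-\widehat R_0(x)=\frac{w\,K_ie_1^\top G_i^{-1}z_i\,(z_i^\top\theta_i-Y_i)}{1+wK_iz_i^\top G_i^{-1}z_i}.$$

Take $A\ge16/R^2$. On $F_i\cap H_i$ we have $Y_i\le R/4$, $z_i^\top\theta_i\ge R/2$ and $K_ie_1^\top G_i^{-1}z_i\ge1/(4g_2)$. The right side is then at least $cw/(1+w)$, with $c$ independent of $A$. For large $n$ this is at least $cA\epsilon_n/2$. If $A$ is large enough, $F_i\cap H_i$ therefore implies $|\widehat R_0(x)-R|>A_0\epsilon_n$.

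Put $q_n=n\mathbb P(F_1)$. The count $\sum_i\mathbf 1_{F_i\cap H_i}$ has mean at least $q_n/2$ and second moment at most $q_n+q_n^2$. By the Cauchy–Schwarz inequality, it is positive with probability at least $q_n/(4+4q_n)$. Hence $\sum q_n<\infty$. By (8), $q_n\ge cN_n\bar F(AN_n\epsilon_n)$, which concludes the proof. ∎

**Proof of Corollary 1.** Conditions (H2) and (H3) hold, $N_n=nh$ and $\omega_0(h)=0$. The first claim is Theorem 2(i).

If no exponential moment exists, then $\sum_n\bar F(j\log n)=\infty$ for every $j$. We can thus choose $j_n\to\infty$, with $j_n=O(\log n)$, so slowly that $\sum_n\bar F(j_n\log n)=\infty$. Take $h=j_n\log n/n$.

By a diagonal argument, almost complete convergence would imply a rate $\epsilon_n\to0$, which we may take at least $1/N_n$. Theorem 2(ii) would then give $\sum N_n\bar F(N_n)<\infty$, a contradiction. ∎

**Proof of Theorem 3.** Fix a center $x_k$ of the cover. Put $J_i=\mathbf 1\{X_i\in B(x_k,h+r_n)\}$ and $w_{il}(x)=K_i(x)t_i(x)^l$. For $x\in S\cap B(x_k,r_n)$ and $l\le2$, (U2) gives

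$$|w_{il}(x)|\le K_i(x)\le J_i,\qquad |w_{il}(x)-w_{il}(x_k)|\le C\frac{r_n}hJ_i.\tag{9}$$

Let $N$ be a large fixed multiple of $n\phi(h)$. Outside probability $Ce^{-\ell}$, Bernstein's inequality gives $\sum J_i\le N$ and places each $\sum_iw_{il}(x_k)$ within $o(N)$ of its mean. By (9), the latter holds for all such $x$ at once. As in Lemma 3, we get $\sum K_i(x)\ge cN$ and $v(x)\ge c$.

Apply Lemma 2(b) with $w_i=w_{il}(x_k)$ and with $w_i=J_i$. The second choice gives $\sum J_i(Z_{i\gamma}+g_\gamma(X_i))\le CN$. Together with (9) and Lemma 2(a), this shows that, outside probability $Ce^{-\ell}$, all such $x$ satisfy

$$\Big|\sum_iw_{il}(x)(\widetilde Y_i^{-\gamma}-g_\gamma(X_i))\Big|\le CN\Big(\Delta(\ell/N)+\frac{r_n}h\Big).$$

Lemma 1 and a union bound over the $d_n$ centers complete the proof. ∎

**Proof of Lemma 4.** Points of $S$ at mutual distances greater than $2h$ have disjoint balls of radius $h$, so there are at most $1/\phi(h)\le n$ of them. Take a maximal such family. Every ball $B(x,3h)$, $x\in S$, contains one of its balls of radius $h$. By Chernoff's bound, each of these holds fewer than $n\phi(h)/2$ sample points with probability at most $e^{-n\phi(h)/8}\le n^{-3}$. ∎

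**Proof of Theorem 4.** On the event of Lemma 4, every $x\in S$ satisfies

$$d(x,X_{j(x)})\le3h,\qquad B(x,3h)\subset B(X_{j(x)},6h)\subset B(x,9h).\tag{10}$$

The window at $X_{j(x)}$ therefore has total weight $N=\sum K_i\ge cn\phi(h)$. For large $n$ it lies in $B(x,15h)\subset S^\eta$.

There are at most $n$ such windows, and they are determined by the regressors. Apply Lemma 2 to each, with $J_i=K_i$. Outside conditional probability $13n^{-3}$, all of them satisfy $\Gamma\le C\Delta(\log n/(n\phi(h)))$. Lemma 1, with $a=R(x)$ and $b=0$, applies whether or not the slope is omitted. ∎

**Proof of Theorem 5(i).** Fix $\gamma$, and choose $h$ at which the expression defining $\rho_{n,\gamma}$ is at most $2\rho_{n,\gamma}$. Then $h\to0$ and $n\phi(h)/\log n\to\infty$. Put

$$m_0=\lceil n\phi(h)/2\rceil,\qquad s_m=20M\Delta_\gamma(\ell/m),\qquad B_n=L(9h)^{k_\gamma}.$$

Both $s_{m_0}$ and $B_n$ are at most $C\rho_{n,\gamma}$.

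On the event of Lemma 4, (10) shows that the $m_0$ sample points nearest to $X_{j(x)}$ lie in $B(x,9h)\subset S^\eta$. Apply Lemma 2, with $w_i=J_i=K_i$ and $N=m$, to the at most $n^2$ windows concerned. Outside total probability $4n^{-2}$,

$$|\widehat g_\gamma(j(x),m)-g_\gamma(x)|\le s_m+B_n\qquad(x\in S,\ \ell\le m\le m_0).$$

Let $m^*$ be the largest $m\in[\ell,m_0]$ with $s_m\ge B_n$. It exists for large $n$, since $s_{\lceil\ell\rceil}\ge10M$. For $m\le m^*$, the interval $I_\gamma(j(x),m)$ has half-length $2s_m$ and contains $g_\gamma(x)$. The intersection up to $m^*$ is thus nonempty, so $\widehat g_\gamma(j(x))\in I_\gamma(j(x),m^*)$ and

$$|\widehat g_\gamma(j(x))-g_\gamma(x)|\le4s_{m^*}.$$

Either $m^*=m_0$, or $s_{m^*}\le\sqrt2\,s_{m^*+1}<\sqrt2\,B_n$. In both cases the error is at most $C\rho_{n,\gamma}$. Since $g_2\ge c_0$ and $R\le c_0^{-1/2}$, the bounds for $\gamma=1,2$ give the claim. None of the constants or thresholds depends on $P\in\mathcal P$. ∎

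**Proof of Lemma 5.** Put $\mu_\gamma=\int y^{-\gamma}d\nu_0$, and note that $\mu_2>1/10$. By invertibility of a Vandermonde matrix, there are signed measures $\sigma_1,\sigma_2$ on $\{2,3,4\}$, of total mass zero, with $\int y^{-\gamma}d\sigma_{\gamma'}=\mathbf 1\{\gamma=\gamma'\}$. For $T\ge1$, put

$$\sigma^T=\frac1T\Big(\operatorname{Dirac}(T^{-1/2})-\nu_0-(\sqrt T-\mu_1)\sigma_1+\mu_2\sigma_2\Big).$$

This measure has mass zero, and it satisfies $\int y^{-1}d\sigma^T=0$ and $\int y^{-2}d\sigma^T=1$. It therefore changes $g_2$ without changing $g_1$. Its masses at $2,3,4$ are $O(T^{-1/2})$, and their sum is $-1/T$.

Given $n$, choose $\gamma$ with $\rho_{n,\gamma}\ge\rho_n/2$, and write $k=k_\gamma$. Define $h$ and $u$ by

$$h^k=\frac{\rho_{n,\gamma}}2,\qquad u=\min\Big(1,\frac{\log n}{n\phi(h)}\Big).$$

The definition of $\rho_{n,\gamma}$ gives $h^k\le\Delta_\gamma(u)$. Choose $x_n\in S$ with

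$$\phi_{x_n}(h)\le2\phi(h)\le\frac{2\log n}{nu}.\tag{11}$$

The function $f=(h^k-d(\cdot,x_n)^k)_+$ vanishes off $B(x_n,h)$. It satisfies $f\le\Delta_\gamma(u)\le1$ and $f(x_n)\ge\rho_n/4$. Since $k\le1$, it is Hölder of order $k$ with constant $1$. Put $\pi_n(x,\cdot)=f(x)\sigma$, where $\sigma=\sigma_1$ if $\gamma=1$, and $\sigma=\sigma^T$ with $T=\Delta(u)/u$ if $\gamma=2$.

(a) For small $\varepsilon_0$, the perturbed measure gives mass at least $1/4$ to each of $2,3,4$. It is nonnegative elsewhere and has total mass $1$. Each $g_\gamma$ lies in $[\mu_\gamma,\mu_\gamma+\varepsilon_0]$ and is Hölder of order $k_\gamma$ with constant $\varepsilon_0\le L$.

We check (T) at an arbitrary $u'\in(0,1]$. The points $2,3,4$ contribute at most $u'/(16\Delta(u'))\le\Delta(u')/16$. When $\gamma=2$, the additional atom of $\varepsilon\pi_n$ contributes

$$\varepsilon f(x)\min\Big(1,\frac{u'T}{\Delta(u')}\Big)\le\varepsilon\min\Big(\Delta(u),\frac{u'\Delta(u)^2}{u\,\Delta(u')}\Big)\le\varepsilon\Delta(u').$$

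The last step uses the monotonicity of $\Delta$ if $u'\ge u$, and that of $\Delta(u)^2/u$ if $u'\le u$. The total is at most $(1/16+\varepsilon_0)\Delta(u')\le M\Delta(u')$.

(b) Adding $\varepsilon\pi_n$ increases one of $g_1,g_2$ by $\varepsilon f$ and leaves the other unchanged. This gives both bounds on $R_P-R_{P'}$.

Let $\nu$ be the conditional law at $x$ under $P$, and put $s=\varepsilon f(x)$. Off $\{2,3,4\}$ we have $\nu+s\sigma\ge\nu$. Since $-\log(1+a)\le-a+a^2$ for $|a|\le1/2$,

$$\mathrm{KL}(\nu,\nu+s\sigma)\le-s\sum_{y=2}^4\sigma\{y\}+4s^2\sum_{y=2}^4\sigma\{y\}^2 .$$

This is at most $Cs^2$ if $\gamma=1$, and at most $Cs/T$ if $\gamma=2$. In both cases it is at most $C\varepsilon u$, and it vanishes off $B(x_n,h)$. By (11), $\mathrm{KL}(P,P')\le2C\varepsilon_0\log n/n$. It remains to take $\varepsilon_0$ small. ∎

**Proof of Theorem 5(ii) and (iii).** We use the Bretagnolle–Huber inequality (see Tsybakov (2009), Chapter 2): for any laws $Q,Q'$ and any event $E$, we have $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$. For $P,P'$ as in Lemma 5(b), with $\varepsilon>0$, and every sample size $m\in[n,2n]$, it gives

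$$\sum_{Q\in\{P,P'\}}Q\big(|\bar R_m(x_n)-R_Q(x_n)|>c_1\varepsilon\rho_n\big)\ge\frac1{2\sqrt n}.\tag{12}$$

Let $P_0$ have conditional law $\nu_0$. Taking $P=P_0$, $\varepsilon=\varepsilon_0$ and $m=n$ proves (ii).

For (iii), we construct laws $P_j$ by induction, starting from $P_0$, $\varepsilon_1=\varepsilon_0/2$ and $n_0=32$. Given $P_{j-1}$ and $\varepsilon_j$, choose $n_j>2n_{j-1}$ such that

$$b_j:=c_1\varepsilon_j\rho_{n_j}\ge2j\max_{n_j\le m\le2n_j}a_m.$$

This is possible because $a_n=o(\rho_n)$ and $\rho_n$ is nonincreasing. Now sum (12) over $m\in[n_j,2n_j]$. Either $P_{j-1}$ or its perturbation by $\varepsilon_j\pi_{n_j}$ is a law $P_j$ such that

$$\sum_{m=n_j}^{2n_j}P_j\big(|\bar R_m(x_{n_j})-R_{P_j}(x_{n_j})|>b_j\big)\ge2.$$

Then choose $0<\varepsilon_{j+1}\le\varepsilon_j/2$ with $2C_1\varepsilon_{j+1}\le\min\{b_j/2,\ 1/(4n_j^2)\}$.

By Lemma 5(a), all the retained perturbations together define a law $P\in\mathcal P$. It is within $1/(4n_j^2)$ of $P_j$ in total variation, and $\sup|R_P-R_{P_j}|\le b_j/2$. Passing from $P_j$ to $P$ changes each of the at most $2n_j$ probabilities above by at most $1/(2n_j)$. Hence

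$$\sum_{m=n_j}^{2n_j}P\Big(\sup_S|\bar R_m-R_P|>j\,a_m\Big)\ge1\qquad\text{for every }j.$$

The blocks are disjoint, so $\sum_mP(\sup_S|\bar R_m-R_P|>Aa_m)=\infty$ for every $A$. ∎

**Proof of Corollary 2.** By Remark 1, Theorem 5(i) applies with $\Delta(u)=u^{1-2/p}$. In Lemma 5 we then have $T=u^{-2/p}$, so the additional atom of $\varepsilon\pi_n$ contributes at most $\varepsilon uT^{p/2}=\varepsilon$ to the $p$th inverse moment. The laws used in the lower bounds thus satisfy $\mathbb E[Y^{-p}\mid X]\le1/4+\varepsilon_0\le M$.

Balancing the two terms gives

$$\inf_h\Big\{h^k+\Big(\frac{\log n}{nh^D}\Big)^\vartheta\Big\}\asymp\Big(\frac{\log n}n\Big)^{1/(1/\vartheta+D/k)}.$$

Taking $(k,\vartheta)=(k_1,1/2)$ and $(k_2,1-2/p)$ yields $\kappa$. The equality $\kappa=2+D/\min(k_1,k_2)$ is equivalent to $p\ge p^*$.

Finally, when $p=4$ we have $f\le\sqrt u$. We may then replace $\sigma^T$ by $\sigma_2$ in Lemma 5, with the divergence bound of the case $\gamma=1$. All the resulting laws have $Y\in\{2,3,4\}$. ∎
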